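# Beyond Nonexpansive Priors: Exact Accuracy Thresholds for Regularization by Denoising with Lipschitz Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization by denoising (RED) reconstructs an image as a zero of $\mathsf G=\nabla g+\tau(\mathsf I-\mathsf D)$, where $g$ is a data-fidelity term and $\mathsf D$ is a denoiser. The guarantees of Async-RED require $\mathsf D$ to be nonexpansive, whereas its networks are trained only to have a Lipschitz residual $\mathsf I-\mathsf D$. We determine what any algorithm with black-box access to $\mathsf D$ can guarantee under such weaker conditions, assuming that solutions exist and lie within distance $R_0$ of the initial point.

For convex $L$-smooth $g$, accessed through values and gradients, and $K$-Lipschitz $\mathsf I-\mathsf D$, we find the exact threshold on $\|\mathsf G\|$ at which the worst-case number of calls jumps from dimension-independent to exponential in the dimension. As $L$ grows, the threshold rises from $\tau KR_0$ to $c_\star\tau KR_0$, where $c_\star^2=\min_{t>0}(t+1/t)\coth t$ and $c_\star\approx1.545$.

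For least squares with any fixed measurement matrix, and a Lipschitz bound on either $\mathsf D$ or $\mathsf I-\mathsf D$, we show that the number of denoiser calls equals the covering number of an explicit ellipsoid, up to polynomial factors. An anchored Async-RED comes arbitrarily close to the least-squares threshold under bounded delays that are independent of the current block.

## 1 Introduction

RED [2] uses an image denoiser as the prior of an inverse problem. Sun, Liu, Sun, Wohlberg, and Kamilov [1] introduced Async-RED, which solves the RED equation by asynchronous block updates. They proved an $O(1/t)$ bound on the squared residual of its batch version for convex smooth data-fidelity terms and nonexpansive denoisers.

Nonexpansiveness is difficult to enforce. The networks in [1], like those in [3], are trained so that $\mathsf I-\mathsf D$ is $2$-Lipschitz, which the authors note is only a necessary condition. Local Lipschitz constants between $1.06$ and $6.28$ have been measured for common denoisers [4]. We therefore ask how far the guarantees of [1] can be extended to denoisers with only a Lipschitz bound, if the algorithm may be changed arbitrarily.

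We give matching lower and upper bounds in two settings. The first has a general convex smooth data-fidelity term and a Lipschitz residual network. There we identify the exact residual below which exponentially many calls are needed, for every value of the smoothness constant. The second is least squares. There we determine the number of denoiser calls, up to polynomial factors, for every measurement matrix and every accuracy. Comparing the two shows that, for Lipschitz residual networks, general convex data-fidelity terms have a strictly larger threshold than quadratic ones.

## 2 Background

**RED with Lipschitz denoisers.** RED seeks a point of $\mathsf{zer}(\mathsf G)=\{x\in\mathbb R^n:\mathsf G(x)=0\}$. We consider two constraints on the denoiser, both of which give

$$\mathsf G=\nabla g+\mu\mathsf I-\mathsf N,\qquad \mathsf N\text{ is }\kappa\text{-Lipschitz},\qquad \kappa=\tau K>0. \tag{1}$$

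- **Case (R).** The residual $\mathsf I-\mathsf D$ is $K$-Lipschitz. Here $\mu=0$ and $\mathsf N=\tau(\mathsf D-\mathsf I)$.
- **Case (D).** The denoiser $\mathsf D$ is $K$-Lipschitz. Here $\mu=\tau$ and $\mathsf N=\tau\mathsf D$.

In either case, every $\kappa$-Lipschitz $\mathsf N$ arises from an admissible denoiser. The theory of [1] covers case (D) with $K=1$, and its training enforces case (R) with $K=2$. Ryu et al. [5] prove convergence of plug-and-play methods in case (R) when $g$ is strongly convex and $K$ is small enough. This excludes least squares with fewer measurements than unknowns.

**Fixed points of expansive maps.** Exponential query lower bounds are known for Lipschitz self-maps of the cube [6, 7] and of the Euclidean ball [8]. For $K$-Lipschitz self-maps of a convex set of unit diameter, Diakonikolas [9] approaches residual $K-1$ efficiently, which matches [6] up to an absolute constant. Bravo, Cominetti, and Lee [10] improve this to $1-1/K$, and also analyze Halpern iterations in terms of the distance to a fixed point.

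For $K\le1$ in Hilbert space, Park and Ryu [11] obtain the optimal residual $R_0K^t(1-K^2)/(1-K^{t+1})$, read as a limit at $K=1$. For $K>1$ this expression tends to $(K-1/K)R_0$. Our least-squares threshold reduces to this value in case (D) with $g=0$ and $\tau=1$, and our anchor is a matrix version of the limit of their weights.

We keep the bounded-solution assumption of [1] in place of a self-map assumption, so our bounds are not restatements or sharpenings of [6–8]. The works [6–11] do not treat a separate data-fidelity term. To our knowledge, neither the convex threshold nor the matrix-dependent complexity below was previously known.

**Techniques.** Anchoring is due to Halpern [12], and our treatment of delays follows [13, 14]. Hiding a solution along a random direction is a standard device in oracle complexity [15], and covering arguments are classical in Lipschitz global optimization [16]. The convex upper bound combines interpolation inequalities, as in [17], with the relaxation method for linear inequalities [18].

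## 3 Restarted and Anchored RED

This section presents the two algorithms that match our lower bounds.

### 3.1 Restarted RED for Convex Data-Fidelity

Consider case (R), and rescale so that $x^0=0$ and $\kappa=R_0=1$. The algorithm follows the normalized RED direction for a fixed distance $S$. If it meets no small residual, the values it has seen certify a direction in which to move the starting point.

**Algorithm 1** (Restarted RED)

1. **Input:** a target $\Theta+\delta$, a length $S$, and an integer $J$. Set $c=0$ and $h=S/J$.
2. Set $x_0=c$. For $j=0,\dots,J$, return $x_j$ if $\|\mathsf G(x_j)\|\le\Theta+\delta$. Otherwise set $u_j=-\mathsf G(x_j)/\|\mathsf G(x_j)\|$ and $x_{j+1}=x_j+hu_j$.
3. Form the vector $q$ in (13) from the observed values.
4. Set $c\leftarrow c-(\delta S/2)\,q/\|q\|^2$ and go to step 2.

The number $\Theta$ is defined in (4), and $S$ in Lemma 2.

### 3.2 Anchored Async-RED for Least Squares

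Let $g(x)=\frac12\|Ax-y\|^2$ and $M=A^{\mathsf T}A+\mu I$. For $\eta>0$, define

$$M_\eta=M+\eta I,\quad \kappa_\eta=\kappa+2\eta,\quad W_\eta=(\kappa_\eta^2I-M_\eta^2)_+,\quad B=W_\eta M_\eta^{-1},$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. Given an anchor $c$, let

$$\mathsf F(x)=\mathsf G(x)+B(x-c). \tag{2}$$

The added term acts only on the directions that $A$ measures weakly. It is block diagonal whenever $A$ is. Split the coordinates into $b$ blocks, and let $\mathsf F_i$ keep block $i$ of $\mathsf F$ and set the others to zero.

**Algorithm 2** (Anchored Async-RED)

1. **Input:** an anchor $c$ and parameters $\eta,\gamma>0$. Store $z^0=c$ in shared memory.
2. At global iteration $k$, a core holds a stale copy $\tilde z^k=z^{k-\Delta_k}$ and draws a block $i_k$.
3. It writes $z^{k+1}=z^k-\gamma\mathsf F_{i_k}(\tilde z^k)$.

## 4 Complexity Analysis

The first two assumptions are retained from [1]. The third replaces nonexpansiveness.

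**Assumption 1.** The set $\mathsf{zer}(\mathsf G)$ is nonempty and lies within distance $R_0$ of $x^0$.

**Assumption 2.** The function $g$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 3.** The denoiser satisfies case (R) or case (D).

Let $Q(\varepsilon)$ be the least number of calls with which a randomized algorithm can return a point satisfying $\|\mathsf G(x)\|\le\varepsilon$, with probability at least $1/2$, on every admissible instance. A call returns $g$, $\nabla g$, and $\mathsf D$ at one point. Supplement A gives the details.

To state the threshold, put $a_\beta(s)=\sqrt{s^2+1-\beta^2}$ for $\beta\in[0,1]$. For $\ell>0$ and $\varepsilon\ge1$, let

$$\Psi_\ell(\beta,\varepsilon)=\max_{S\ge0}\left\{\int_0^S(\varepsilon-a_\beta(s))\,ds+\frac{(\varepsilon-a_\beta(S))_+^2}{2\ell}\right\}+\frac{(\varepsilon-a_\beta(0))^2}{2\ell}+\frac{\beta^2}{\ell}-\beta, \tag{3}$$

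$$\Theta(\ell)=\max\Big\{\varepsilon\ge1:\ \min_{\beta\in[0,1]}\Psi_\ell(\beta,\varepsilon)\le0\Big\}. \tag{4}$$

**Theorem 1.** *Consider the instances satisfying Assumptions 1–3 in case (R). Let $\Theta=\Theta(L/\kappa)$ and $\delta\in(0,1)$.*

*(a) In every dimension, Algorithm 1 with suitable $J$ reaches residual $(\Theta+\delta)\kappa R_0$ within $C\delta^{-3}$ calls, where $C$ depends only on $L/\kappa$.*

*(b) There is $c_0>0$, depending only on $\delta$ and $L/\kappa$, such that for $n\ge3$,*

$$Q\big((\Theta-\delta)\kappa R_0\big)\ge\tfrac12e^{c_0(n-2)}-1 .$$

*(c) The function $\Theta$ is nondecreasing and satisfies $1<\Theta(\ell)\le1+\ell/2$. Moreover,*

$$\lim_{\ell\to\infty}\Theta(\ell)=c_\star=\Big(\min_{t>0}\,(t+1/t)\coth t\Big)^{1/2}\approx1.545 .$$

Theorem 1 locates the transition with no loss in the constant. Under the training constraint of [1], it occurs at $2\tau R_0\,\Theta(L/(2\tau))$. The hard instances have a unique solution and satisfy the assumptions of [1] on $g$ and on $\mathsf{zer}(\mathsf G)$.

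We now fix $g(x)=\frac12\|Ax-y\|^2$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M$, and define

$$\omega_j=(\kappa^2-\mu_j^2)_+,\qquad \varepsilon_j=\frac{\sqrt{\omega_1\omega_j}}{\kappa}R_0,\qquad d=\#\{j:\omega_j>0\},\qquad \Lambda=L+\mu+\kappa .$$

We write $\|x\|_W^2=x^{\mathsf T}Wx$. The next assumption is the delay model used in the proofs of [1]. Only Theorem 2 needs it.

**Assumption 4.** The delays satisfy $0\le\Delta_k\le\min\{k,\lambda\}$. Conditionally on $z^0,\dots,z^k$ and $\Delta_0,\dots,\Delta_k$, the block $i_k$ is uniform.

**Theorem 2.** *Let Assumptions 1–4 hold with least-squares $g$. Put $P=\|M_\eta+B\|+\kappa_\eta$, and run Algorithm 2 with $0<\gamma\le1/(4P(1+\lambda))$. For every $x^*\in\mathsf{zer}(\mathsf G)$,*

$$\big(\mathbb E\|\mathsf G(z^t)\|^2\big)^{1/2}\le\frac{\|W_\eta\|^{1/2}}{\kappa_\eta}\|c-x^*\|_{W_\eta}+\frac{\Lambda^2}{\eta}\Big(1-\frac{\gamma\eta}{2b}\Big)^{t/2}\|c-x^*\|. \tag{5}$$

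*For $c=x^0$, the first term is at most $\varepsilon_1+4\eta R_0$.*

One anchor thus reaches every accuracy above $\varepsilon_1$. The next theorem shows that, below $\varepsilon_1$, trying many anchors is essentially optimal.

Let $Q_A(\varepsilon)$ be defined like $Q(\varepsilon)$, with $A$ and $y$ fixed and known and only the denoiser unknown. Let $\mathcal N(\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover the ellipsoid $\mathcal E\subset\mathbb R^d$ with semi-axes $\varepsilon_1,\dots,\varepsilon_d$. For $d=0$, set $\mathcal N=1$.

**Theorem 3.** *Fix any $A$ and $y$, and consider the denoisers for which Assumptions 1–3 hold, in either case (R) or case (D). For every $\varepsilon>0$,*

$$Q_A(\varepsilon)\le T\,\mathcal N(\varepsilon),$$

*where $T$ is bounded by a universal polynomial in $d$ and $\Lambda R_0/\varepsilon$. A deterministic algorithm attains this bound. If $d\ge1$ and $k=1+\lfloor d\log_2(1+24d\varepsilon_1/\varepsilon)\rfloor$, then*

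$$Q_A(\varepsilon)+1\ \ge\ \max\left\{\frac{\mathcal N(\varepsilon)}{2dk},\ \ \frac12\prod_{j=1}^d\max\Big\{1,\frac{\varepsilon_j}{\varepsilon}\Big\}\right\}. \tag{6}$$

*The lower bound also holds if each call reveals all derivatives of $\mathsf D$ that exist at the query.*

When $A$ has a null space, $\varepsilon_1$ equals $\tau KR_0$ in case (R) and $\tau(K-1/K)_+R_0$ in case (D). If the null space has dimension exactly $d\ge1$, then $\mathcal E$ is a ball. Rogers' covering bound, recalled in Supplement C, then gives $Q_A(\varepsilon)+1=(\varepsilon_1/\varepsilon)^d$ for $\varepsilon<\varepsilon_1$, up to polynomial factors. The base of the exponential is therefore exact.

In case (R) we always have $\varepsilon_1\le\kappa R_0$, which is strictly below the threshold of Theorem 1. Knowledge of $A$ does not explain this gap, since $n+1$ calls determine a quadratic $g$.

**Remark 1.** Async-RED without an anchor does not attain $\varepsilon_1$ in case (D) with $K>1$, even for $b=1$ and $\lambda=0$. Suppose that the null space of $A$ contains a plane, and let $\Omega$ be the rotation by $\pi/2$ in that plane. Take $\mathsf D$ affine, with linear part $I-\sqrt{K^2-1}\,\Omega$ on the plane and $-KI$ on its orthogonal complement. Choose the offset so that $x^0-x^*$ lies in the plane and has norm $R_0$. Every update is then orthogonal to the current error. The residual never falls below $\tau\sqrt{K^2-1}\,R_0$, whatever the stepsizes.

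## 5 Numerical Illustration

We evaluate the bounds in two settings; no experiments are involved.

The compressive sensing matrix in [1] has $n=240^2$ columns and $0.7n$ rows, so its null space has dimension at least $17280$. In case (R) with $K=2$, Algorithm 2 approaches residual $2\tau R_0$. By (6), guaranteeing a residual one percent smaller takes more than $10^{75}$ denoiser calls. This is a worst-case statement about the constraint, not about the particular networks trained in [1].

For the same matrix in case (D) with $K=1.06$, the threshold is about $0.117\,\tau R_0$. Without an anchor, the residual can remain above $0.35\,\tau R_0$.

## 6 Conclusion

A Lipschitz bound weaker than nonexpansiveness still gives RED an efficient guarantee, down to a residual that we have computed exactly in two settings. For least squares, the cost of going below that residual is determined by the singular values of the measurement matrix.

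We have not determined the threshold in case (D) for general convex $g$. Our lower bounds also do not apply to algorithms that inspect network weights or use further properties of the denoiser, such as a bounded range.

# Supplementary Material

Supplement A describes the oracle model. Supplement B proves the three theorems. Supplement C states the published results used in the proofs.

## A Oracle Access

An algorithm knows $x^0,R_0,L,\tau,K$, and which case applies. It may query arbitrary points adaptively and perform unlimited computation between calls. Asynchronous and block methods can be simulated in this model.

**Lemma 1.** *Suppose that an admissible instance and a reference oracle give the same answers outside a set $Z$, and that the instance has residual greater than $\varepsilon$ outside $Z$. Let an algorithm reach residual $\varepsilon$ on the instance, with probability at least $1/2$, within $Q$ calls. If it is run on the reference oracle for at most $Q$ calls, then with probability at least $1/2$ one of its queries or its output lies in $Z$.*

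*Proof.* Use the same random seed in both runs. They agree up to and including the first query in $Z$. If there is no such query, the outputs agree, and a successful output lies in $Z$. ∎

The reference oracle need not be admissible.

## B Proof of Analysis

### B.1 Proof of Theorem 1

Replace $\mathsf G(x)$ by $\mathsf G(x^0+R_0x)/(\kappa R_0)$, and rescale $g$ and $\mathsf N$ accordingly. We may then assume that $x^0=0$, $\kappa=R_0=1$, and $\ell=L$.

**Part (c).** The maximum in (3) can be restricted to $S\in[0,\varepsilon]$, so $\Psi_L$ is continuous. It is nonincreasing in $L$. Taking $S=0$ gives

$$\Psi_L(\beta,\varepsilon)\ge(\varepsilon-1)^2/L-L/4 .$$

Since $1-a_\beta(0)\le\beta^2$ and $a_\beta(s)\ge1$ for $s\ge\beta$, we also have

$$\Psi_L(\beta,1)\le\beta^3+(\beta^4+\beta^2)/L-\beta,$$

which is negative for small $\beta>0$. Hence $\Theta$ is well defined and nondecreasing, and $1<\Theta(L)\le1+L/2$.

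For the limit, let $\Psi_\infty(\beta,\varepsilon)=\int_0^\infty(\varepsilon-a_\beta)_+\,ds-\beta$. This function is convex in $\beta$ and strictly increasing in $\varepsilon\ge1$, and

$$\Psi_\infty\le\Psi_L\le\Psi_\infty+(\varepsilon^2+1)/L .$$

It therefore suffices to show that $\min_\beta\Psi_\infty(\beta,c_\star)=0$.

A minimizer $t$ of $(t+1/t)\coth t$ satisfies $(1-t^{-2})\sinh t\cosh t=t+1/t$, so $t>1$. Put $\beta=1/t$, $\alpha=\sqrt{1-\beta^2}$, and $S=\alpha\sinh t$. Then $a_\beta(S)=\alpha\cosh t=c_\star$ and $Sc_\star=t+1/t$. Consequently,

$$\Psi_\infty(\beta,c_\star)=\frac{Sc_\star-\alpha^2t}{2}-\beta=0,\qquad \partial_\beta\Psi_\infty(\beta,c_\star)=\beta\int_0^S\frac{ds}{a_\beta}-1=\beta t-1=0 .$$

Convexity in $\beta$ proves (c).

Parts (a) and (b) use the same parameters, which come from the optimality conditions of (4).

**Lemma 2.** *There are $\beta\in(0,1)$ and $S>0$ with the following properties. Write $a=a_\beta$ and*

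$$\sigma_0=\frac{\Theta-a(0)}L,\qquad \sigma_1=\frac{\Theta-a(S)}L,\qquad \theta=\int_0^S\frac{ds}{a}+\frac{\sigma_0}{a(0)}+\frac{\sigma_1}{a(S)} .$$

*On $[0,S]$ we have $a\le\Theta$ and $a'\le L$, and one of these is an equality at $S$. Moreover,*

$$\int_0^S(\Theta-a)\,ds+\frac L2(\sigma_0^2+\sigma_1^2)=\beta-\frac{\beta^2}L,\qquad \beta\theta=1-\frac{2\beta}L. \tag{7}$$

*Proof.* Fix $\varepsilon=\Theta>1$ and $\beta<1$. The derivative in $S$ of the expression in braces in (3) is $(\Theta-a)(1-a'/L)$ where $a<\Theta$, and $\Theta-a$ elsewhere. Both $a$ and $a'$ are strictly increasing. The unique maximizer is therefore the first $S>0$ at which $a=\Theta$ or $a'=L$.

Because the maximizer is unique, we may differentiate in $\beta$ with $S$ held fixed. Using $\partial_\beta a=-\beta/a$, we obtain

$$\partial_\beta\Psi_L(\beta,\Theta)=\beta(\theta+2/L)-1 .$$

This equals $-1$ at $\beta=0$. It tends to $+\infty$ as $\beta\to1$, because $\sigma_0/a(0)$ does. The minimum over $\beta$ is thus attained in $(0,1)$, where the derivative vanishes. The minimum value is zero, by continuity and the maximality of $\Theta$. These two facts are (7). ∎

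**Part (a).** Here $C$ and the constants in $O(\cdot)$ depend only on $L$. Fix a zero $x^*$, and put $p_*=\nabla g(x^*)=\mathsf N(x^*)$.

Consider a pass through step 2 that does not return. Put $e=c-x^*$ and assume $\|e\|\le1$, which holds initially. Write $p_j=\nabla g(x_j)$, $N_j=\mathsf N(x_j)$, and $a_j=a(jh)$. Define the weights

$$\pi_0=h+\sigma_0,\qquad \pi_j=h\quad(0<j<J),\qquad \pi_J=\sigma_1,$$

and set

$$\theta_h=\sum_{j=0}^J\frac{\pi_j}{a_j},\qquad \bar N=\frac1{\theta_h}\sum_{j=0}^J\frac{\pi_j}{a_j}(N_j-a_ju_j).$$

*Step 1: the data-fidelity.* Let $f(x)=g(x)-g(x^*)-\langle p_*,x-x^*\rangle$. Inequality (17) gives

$$\frac{\|p_j-p_*\|^2}{2L}\le f(x_j)\le\langle p_j-p_*,x_j-x^*\rangle-\frac{\|p_j-p_*\|^2}{2L}.$$

Smoothness gives $f(x_{j+1})\le f(x_j)+h\langle p_j-p_*,u_j\rangle+Lh^2/2$. Sum this over $j<J$, and use the upper bound on $f(x_0)$ and the lower bound on $f(x_J)$:

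$$0\le\langle p_0-p_*,e\rangle+h\sum_{j<J}\langle p_j-p_*,u_j\rangle-\frac{\|p_0-p_*\|^2+\|p_J-p_*\|^2}{2L}+\frac{LSh}2 .$$

Apply $-\|p\|^2/(2L)\le\langle p,w\rangle+L\|w\|^2/2$ to the two squared norms, with $w=\sigma_0u_0-\beta e/L$ and $w=\sigma_1u_J-\beta e/L$ respectively. By the second identity in (7),

$$0\le\sum_j\pi_j\langle p_j-p_*,u_j\rangle+\frac L2(\sigma_0^2+\sigma_1^2)+\frac{\beta^2}L\|e\|^2+\langle v_0-\beta\theta p_*,e\rangle+\frac{LSh}2, \tag{8}$$

where $v_0=p_0-(\beta/L)(p_0+p_J)-\beta(\sigma_0u_0+\sigma_1u_J)$.

*Step 2: the denoiser.* Since $p_j=\mathsf G(x_j)+N_j$ and the pass did not return,

$$\langle p_j-p_*,u_j\rangle\le-(\Theta+\delta)+\langle N_j-p_*,u_j\rangle. \tag{9}$$

We have the identity

$$\langle N_j-p_*,u_j\rangle=\frac{a_j}2+\frac{\|N_j-p_*\|^2-\|N_j-a_ju_j-p_*\|^2}{2a_j}.$$

The Lipschitz bound on $\mathsf N$ and $\|x_j-c\|\le jh$ give

$$\|N_j-p_*\|^2\le\|x_j-x^*\|^2\le a_j^2-(1-\beta^2)+2\langle x_j-c,e\rangle+\|e\|^2 .$$

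Sum with weights $\pi_j$, and apply Jensen's inequality to the negative squares:

$$\sum_j\pi_j\langle N_j-p_*,u_j\rangle\le\sum_j\pi_ja_j+\frac{\theta_h}2\Big(\|e\|^2-(1-\beta^2)-\|\bar N-p_*\|^2\Big)+\sum_j\frac{\pi_j}{a_j}\langle x_j-c,e\rangle. \tag{10}$$

*Step 3: eliminating the unknown $p_*$.* Young's inequality gives

$$-\beta\theta\langle p_*,e\rangle\le-\beta\theta\langle\bar N,e\rangle+\frac{\theta_h}2\|\bar N-p_*\|^2+\frac{\beta^2\theta^2}{2\theta_h}\|e\|^2. \tag{11}$$

Put $v=v_0-\beta\theta\bar N+\sum_j(\pi_j/a_j)(x_j-c)$. Combining (8)–(11), we get

$$\sum_j\pi_j(\Theta+\delta-a_j)-\frac L2(\sigma_0^2+\sigma_1^2)+\frac{\theta_h(1-\beta^2)}2-\frac{LSh}2\le\Big(\frac{\theta_h}2+\frac{\beta^2\theta^2}{2\theta_h}+\frac{\beta^2}L\Big)\|e\|^2+\langle v,e\rangle. \tag{12}$$

The Riemann sums differ from their integrals by $O(h)$, so $\theta_h=\theta+O(h)$. By (7),

$$\Gamma:=\frac{\theta(1+\beta^2)}2+\frac{\beta^2}L=\beta-\frac{\beta^2}L+\frac{\theta(1-\beta^2)}2 .$$

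The left side of (12) is therefore at least $\Gamma+\delta S-O(h)$, and the coefficient of $\|e\|^2$ is $\Gamma+O(h)$. For $J=\lceil C/\delta\rceil$ with $C$ large enough,

$$\Gamma+\delta S/2\le\Gamma\|e\|^2+\langle v,e\rangle .$$

Finally, $\|e\|^2=\|x^*\|^2-\|c\|^2+2\langle c,e\rangle\le1+2\langle c,e\rangle$. Hence the computable vector

$$q=v+2\Gamma c \tag{13}$$

satisfies $\langle q,c-x^*\rangle\ge\delta S/2$.

*Step 4: counting passes.* In $v$, the coefficients of $p_0$, $p_J$, and the $N_j$ sum to $1-2\beta/L-\beta\theta=0$. We may thus subtract $p_*$ from each of these vectors. We have $\|p_j-p_*\|\le L(1+S)$, $\|N_j-p_*\|\le1+S$, and $\|c\|\le2$. It follows that $0<\|q\|\le C$.

The update of $c$ decreases $\|c-x^*\|^2$ by at least $(\delta S/2)^2/\|q\|^2$. This preserves $\|e\|\le1$ and can happen only $O(\delta^{-2})$ times. Each pass uses at most $J+1=O(\delta^{-1})$ calls, which proves (a).

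**Part (b).** We build a reference problem whose residual is at least $\Theta$ everywhere, and then insert a solution inside a random narrow cone.

*Step 1: a one-dimensional profile.* Define

$$r(s)=\begin{cases}\Theta-a(s_+),&s\le S,\\ \big(\Theta-a(S)-L(s-S)\big)_+,&s>S,\end{cases}\qquad \varphi(s)=\int_s^\infty r .$$

By Lemma 2, $r$ is nonnegative, nonincreasing, and $L$-Lipschitz. Thus $\varphi$ is convex and $L$-smooth, with minimum zero. We claim that, for all $s$,

$$r(s)+a(s_+)\ge\Theta,\qquad \varphi\ge\frac{(\varphi')^2}{2L},\qquad \varphi-s\varphi'+\frac{(\varphi')^2}{2L}\le\beta-\frac{\beta^2}L. \tag{14}$$

The first inequality is an equality for $s\le S$. For $s>S$, it follows from the convexity of $a$ and the fact that $a(S)=\Theta$ or $a'(S)=L$. The second follows from (17).

The left side of the third inequality has derivative $\varphi''(\varphi'/L-s)$ almost everywhere. This is zero for $s<0$ and nonpositive for $s>0$. Its value at $0$ is $\beta-\beta^2/L$ by (7), which proves the claim.

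*Step 2: the reference problem.* Fix $0<\zeta\le\min\{L,1/2\}$. For $x=(s,\xi)\in\mathbb R\times\mathbb R^{n-2}$, put

$$g_0(x)=\varphi(s)+\chi(\xi),\qquad \chi(\xi)=\beta\zeta\Big(\sqrt{1+\|\xi\|^2}-1\Big),\qquad \mathsf N_0(x)=(a(s_+),0).$$

Then $g_0$ is convex and $L$-smooth, $\|\nabla\chi\|\le\beta\zeta$, and $\mathsf N_0$ is $1$-Lipschitz. By (14), $\|\nabla g_0-\mathsf N_0\|\ge\Theta$ everywhere.

*Step 3: inserting a solution.* For a unit vector $u\in\mathbb R^{n-2}$, define

$$V_u=\{x:\langle u,\xi\rangle\le\zeta\|\xi\|\},\quad R=\frac{1+\zeta+3\zeta/L}{1-\zeta},\quad x^*=(0,Ru),\quad p_*=(0,\beta u).$$

For $x\in V_u$ we have $\|\xi-Ru\|^2\ge R^2(1-\zeta^2)\ge1$. Therefore

$$\|\mathsf N_0(x)-p_*\|^2=s_+^2+1\le\|x-x^*\|^2 .$$

Proposition 2 gives a $1$-Lipschitz map $\mathsf N_u$ that agrees with $\mathsf N_0$ on $V_u$ and satisfies $\mathsf N_u(x^*)=p_*$.

For the data-fidelity, put $\varrho=\beta^2(1+\zeta)^2/(2L)$ and $g_*=\beta R-\beta\zeta-\varrho$. Observe that

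$$\frac{\|\nabla g_0(x)-p_*\|^2}{2L}\le\frac{\varphi'(s)^2}{2L}+\varrho .$$

For $x\in V_u$, we have $\chi(\xi)\ge\beta\langle u,\xi\rangle-\beta\zeta$. Together with the second inequality in (14), this gives

$$g_0(x)\ge g_*+\langle p_*,x-x^*\rangle+\frac{\|\nabla g_0(x)-p_*\|^2}{2L}.$$

In the other direction, convexity gives $\chi(\xi)+\langle\nabla\chi(\xi),Ru-\xi\rangle\le\chi(Ru)\le\beta\zeta R$. Together with the third inequality in (14), this gives

$$g_0(x)+\langle\nabla g_0(x),x^*-x\rangle+\frac{\|\nabla g_0(x)-p_*\|^2}{2L}\le\beta-\frac{\beta^2}L+\beta\zeta R+\varrho\le g_* .$$

The last step uses $2\varrho-\beta^2/L\le3\beta\zeta/L$ and the definition of $R$.

Thus (17) holds for all pairs in $V_u\cup\{x^*\}$. Proposition 1 gives a convex $L$-smooth function $g_u$ whose values and gradients agree with those of $g_0$ on $V_u$, and which satisfies $\nabla g_u(x^*)=p_*$.

*Step 4: uniqueness and normalization.* Append one more coordinate, equal to zero at $x^*$, on which the functions above do not depend. Give $\mathsf N_u$ the last component $\zeta\min\{1,\|x-x^*\|\}$, and give $\mathsf N_0$ the last component $\zeta$.

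The two maps still agree on $V_u\times\mathbb R$. The map $\mathsf N_u$ is now $\sqrt{1+\zeta^2}$-Lipschitz, and $x^*$ is the only zero of $\nabla g_u-\mathsf N_u$. In both problems, replace $g(x)$ and $\mathsf N(x)$ by

$$\frac{g(Rx)}{R^2\sqrt{1+\zeta^2}}\qquad\text{and}\qquad\frac{\mathsf N(Rx)}{R\sqrt{1+\zeta^2}} .$$

The instance indexed by $u$ is now admissible, and the cone is unchanged. On $V_u\times\mathbb R$, its residual is at least $\Theta/(R\sqrt{1+\zeta^2})$. This exceeds $\Theta-\delta$ once $\zeta$ is small enough in terms of $\delta$ and $L$.

*Step 5: counting calls.* Draw $u$ uniformly, independently of the run on the reference problem. By Proposition 3, each of the at most $Q+1$ points of that run lies outside $V_u\times\mathbb R$ with probability at most $e^{-\zeta^2(n-2)/2}$. Lemma 1 gives

$$\tfrac12\le(Q+1)e^{-\zeta^2(n-2)/2},$$

which proves (b). ∎

### B.2 Proof of Theorem 2

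Put $\mathsf N_\eta=\mathsf N+\eta\mathsf I$, which is $(\kappa_\eta-\eta)$-Lipschitz. Then

$$\mathsf G(x)=M_\eta x-A^{\mathsf T}y-\mathsf N_\eta(x).$$

An eigenvalue $m$ of $M_\eta$ gives the eigenvalue $\max\{m,\kappa_\eta^2/m\}\ge\kappa_\eta$ of $M_\eta+B$. Hence $\mathsf F$ is $\eta$-strongly monotone and has a unique zero $x_c$. Up to an additive constant,

$$\mathsf F(x)=(M_\eta+B-\kappa_\eta I)x+\kappa_\eta\big(x-\mathsf N_\eta(x)/\kappa_\eta\big).$$

By Proposition 4, $\mathsf F$ is $1/P$-cocoercive.

**Lemma 3.** *For every $x^*\in\mathsf{zer}(\mathsf G)$, we have $\|\mathsf G(x_c)\|\le\kappa_\eta^{-1}\|W_\eta\|^{1/2}\|c-x^*\|_{W_\eta}$.*

*Proof.* Put $h=x_c-x^*$ and $v=x_c-c$. Then $\mathsf G(x_c)=-Bv$, so

$$\|M_\eta h+Bv\|=\|\mathsf N_\eta(x_c)-\mathsf N_\eta(x^*)\|\le\kappa_\eta\|h\| .$$

Squaring and using $M_\eta B=W_\eta$ gives $\|Bv\|^2+2h^{\mathsf T}W_\eta v\le\|h\|_{W_\eta}^2$. Completing the square,

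$$\|Bv\|^2+\|v\|_{W_\eta}^2\le\|h-v\|_{W_\eta}^2=\|c-x^*\|_{W_\eta}^2 .$$

If $W_\eta=0$, we are done. Otherwise, consider an eigenvalue $w=\kappa_\eta^2-m^2>0$ of $W_\eta$. The corresponding eigenvalue of $B$ is $w/m$, and $(w/m)^2+w=(\kappa_\eta^2/w)(w/m)^2$. The left side above is therefore at least $\kappa_\eta^2\|Bv\|^2/\|W_\eta\|$. ∎

It remains to bound the distance to $x_c$. Define

$$V_k=\mathbb E\|z^k-x_c\|^2,\qquad f_k=\mathbb E\|\mathsf F(\tilde z^k)\|^2,\qquad \rho=1-\frac{\gamma\eta}{2b}.$$

Adding the strong monotonicity and cocoercivity inequalities gives

$$2\langle\mathsf F(\tilde z^k),\tilde z^k-x_c\rangle\ge\eta\|\tilde z^k-x_c\|^2+\|\mathsf F(\tilde z^k)\|^2/P .$$

Use $\|\tilde z^k-x_c\|^2\ge\frac12\|z^k-x_c\|^2-\|z^k-\tilde z^k\|^2$, Young's inequality, and $\eta\le P$. This yields

$$2\langle\mathsf F(\tilde z^k),z^k-x_c\rangle\ge\frac\eta2\|z^k-x_c\|^2+\frac{\|\mathsf F(\tilde z^k)\|^2}{2P}-3P\|z^k-\tilde z^k\|^2 .$$

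By Assumption 4, $\mathbb E\|z^{k+1}-z^k\|^2=\gamma^2f_k/b$. Hence $\mathbb E\|z^k-\tilde z^k\|^2\le(\lambda\gamma^2/b)\sum_{s=(k-\lambda)_+}^{k-1}f_s$. Expanding one update, we obtain

$$V_{k+1}\le\rho V_k-\frac\gamma b\Big(\frac1{2P}-\gamma\Big)f_k+\frac{3P\lambda\gamma^3}{b^2}\sum_{s=(k-\lambda)_+}^{k-1}f_s .$$

Multiply by $\rho^{t-1-k}$ and sum over $k<t$. The coefficient of $f_s$ is at most

$$\rho^{t-1-s}\,\frac\gamma b\Big(-\frac1{2P}+\gamma+3P\lambda^2\gamma^2\rho^{-\lambda}\Big).$$

The stepsize condition gives $\rho^\lambda\ge7/8$. The bracket is thus at most $(-\frac12+\frac14+\frac3{14})/P<0$, and $V_t\le\rho^tV_0$.

Since $\mathsf G$ is $\Lambda$-Lipschitz and $\mathsf F(c)=\mathsf G(c)$, strong monotonicity gives $\|c-x_c\|\le\Lambda\|c-x^*\|/\eta$. Now (5) follows from Lemma 3 and $\|\mathsf G(z^t)\|\le\|\mathsf G(x_c)\|+\Lambda\|z^t-x_c\|$.

Finally, let $W=(\kappa^2I-M^2)_+$. Comparing eigenvalues gives

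$$W_\eta\preceq W+4\kappa_\eta\eta I. \tag{15}$$

For $c=x^0$, the first term of (5) is therefore at most $\|W_\eta\|R_0/\kappa_\eta\le\varepsilon_1+4\eta R_0$. ∎

### B.3 Proof of Theorem 3

Use coordinates centered at $x^0$, in an orthonormal eigenbasis $e_1,\dots,e_n$ of $M$. Absorbing a known constant into $\mathsf N$, we can write $\mathsf G(x)=Mx-\mathsf N(x)$. Define

$$\Phi x=\big(\sqrt{\omega_1\omega_j}\,x_j/\kappa\big)_{j\le d},\qquad X=\{x:\|x\|\le R_0,\ x_j=0\text{ for }j>d\}.$$

Then $\|\Phi x\|^2=\omega_1\|x\|_W^2/\kappa^2$. The map $\Phi$ sends both $X$ and the full ball of radius $R_0$ onto $\mathcal E$.

Put $d'=\max\{d,1\}$ and $\delta=1/(6d')$. We first show that

$$\mathcal N((1-\delta)\varepsilon)\le2d'\,\mathcal N((1+\delta)\varepsilon). \tag{16}$$

This is trivial for $d=0$. For $d\ge1$, a point of $\mathbb R^d$ with norm $r\le1$ has a coordinate of magnitude at least $r/\sqrt d$. Its squared distance to one of the $2d$ points $\pm e_j/(2\sqrt d)$ is therefore at most

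$$r^2-\frac rd+\frac1{4d}\le1-\frac3{4d}\le\Big(\frac{1-\delta}{1+\delta}\Big)^2 .$$

Rescaling this cover of the unit ball proves (16).

**Lower bound.** Let $d\ge1$ and $\varepsilon'>\varepsilon$. Define

$$p(h)=\mu_1h_1+\sqrt{\mu_1^2h_1^2+\|h\|_W^2}.$$

The function $p$ is nonnegative and subadditive, and it vanishes exactly when $h_1=\dots=h_d=0$. The roots of

$$t\mapsto t^2-2\mu_1h_1t-\|h\|_W^2$$

are $-p(-h)$ and $p(h)$.

For $x^*\in X$, put

$$\psi(x)=\min\{\varepsilon',p(x-x^*)\},\qquad \mathsf N(x)=\sum_{j\le d}\mu_jx_je_j-\psi(x)e_1 .$$

For $h=x-x'$, subadditivity places $t=\psi(x)-\psi(x')$ between the two roots. Hence

$$\|\mathsf N(x)-\mathsf N(x')\|^2=\sum_{j\le d}\mu_j^2h_j^2-2\mu_1h_1t+t^2\le\sum_{j\le d}(\mu_j^2+\omega_j)h_j^2\le\kappa^2\|h\|^2 .$$

Moreover, $\mathsf G(x)=\psi(x)e_1+\sum_{j>d}\mu_jx_je_j$ has the unique zero $x^*$. The instance is therefore admissible.

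As the reference oracle, take the same formula with $\psi\equiv\varepsilon'$. Outside the closed set $Z=\{x:p(x-x^*)\le\varepsilon'\}$, the two oracles agree, as do all their derivatives, and the residual is at least $\varepsilon'$.

If $p(h)\le\varepsilon'$, then $\varepsilon'^2-2\mu_1h_1\varepsilon'-\|h\|_W^2\ge0$. Completing the square and using $\omega_1+\mu_1^2=\kappa^2$ shows that

$$x\in Z\quad\Longrightarrow\quad\Big\|\Phi x^*-\Phi\Big(x+\frac{\mu_1\varepsilon'}{\omega_1}e_1\Big)\Big\|\le\varepsilon' .$$

Run an optimal algorithm on the reference oracle, and write $Q=Q_A(\varepsilon)$. Its queries and output determine at most $Q+1$ random balls of radius $\varepsilon'$ in $\mathbb R^d$. By Lemma 1, each point of $\mathcal E$ lies in their union with probability at least $1/2$. We use this fact twice.

First, intersect $\mathcal E$ with the span of the axes for which $\varepsilon_j>\varepsilon$, and compare volumes in that subspace. This gives

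$$Q+1\ge\frac12\prod_{j:\,\varepsilon_j>\varepsilon}\frac{\varepsilon_j}{\varepsilon'} .$$

Letting $\varepsilon'\downarrow\varepsilon$ gives the second bound in (6).

Second, take $\varepsilon'=(1+\delta/2)\varepsilon$. A maximal $(\delta\varepsilon/2)$-separated subset of $\mathcal E$ has at most $(1+4\varepsilon_1/(\delta\varepsilon))^d<2^k$ points. Each of them is missed by $k$ independent runs with probability at most $2^{-k}$, so some $k$ runs cover them all. Enlarging the balls gives $\mathcal N((1+\delta)\varepsilon)\le k(Q+1)$. Together with (16), this is the first bound in (6).

**Upper bound.** If $\varepsilon\ge\Lambda R_0$, return $x^0$. Otherwise, cover $\mathcal E$ by $\mathcal N((1-\delta)\varepsilon)\le2d'\mathcal N(\varepsilon)$ balls of radius $(1-\delta)\varepsilon$. Projecting their centers onto $\mathcal E$ preserves the cover, so we may write the centers as $\Phi c$ with $c\in X$.

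For a zero $x^*$, one of these anchors satisfies

$$\|\Phi(c-x^*)\|\le(1-\delta)\varepsilon,\qquad \|c-x^*\|\le2R_0 .$$

Choose $\eta=\delta\varepsilon^2/(192\Lambda R_0^2)$, so that $\eta\le\Lambda$ and $\kappa_\eta\le3\Lambda$. By (15),

$$\|W_\eta\|/\kappa_\eta^2\le\min\{1,\ \omega_1/\kappa^2+4\eta/\kappa\}.$$

Using (15) again, together with $W\preceq\kappa^2I$, the square of the first term in (5) is at most

$$\|\Phi(c-x^*)\|^2+8\kappa_\eta\eta\|c-x^*\|^2\le\big((1-\delta)^2+\delta/2\big)\varepsilon^2\le(1-\delta/2)^2\varepsilon^2 .$$

From every anchor, run Algorithm 2 with $b=1$, $\lambda=0$, and $\gamma=1/(4P)$. These runs are deterministic. Since $P=O(\Lambda^2/\eta)$, the second term of (5) is at most $\delta\varepsilon/2$ after

$$O\Big(\frac{\Lambda^2}{\eta^2}\log\frac{4\Lambda^2R_0}{\eta\delta\varepsilon}\Big)$$

iterations. Return the final iterate with the smallest residual. As $\Lambda/\eta=1152\,d'(\Lambda R_0/\varepsilon)^2$, the total number of calls has the stated form. ∎

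## C Background on Extension and Covering

**Proposition 1** ([19, Theorem 2.1.5] and [20]). *The values $g_x$ and gradients $p_x$ of a convex function with $L$-Lipschitz gradient satisfy*

$$g_x\ge g_{x'}+\langle p_{x'},x-x'\rangle+\frac{\|p_x-p_{x'}\|^2}{2L}. \tag{17}$$

*Conversely, data $(g_x,p_x)$ that satisfy (17) for all pairs in an arbitrary subset of a Euclidean space extend to a convex function with $L$-Lipschitz gradient on the whole space.*

**Proposition 2** (Kirszbraun [21]). *A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.*

**Proposition 3** ([22, Lemma 2.2] and [23]). *If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\zeta\in(0,1)$, then $\mathbb P(\langle u,\xi\rangle>\zeta\|\xi\|)\le e^{-m\zeta^2/2}$ for every $\xi$. A ball of radius $r>1$ in $\mathbb R^m$ can be covered by at most $Cm^{5/2}r^m$ unit balls, where $C$ is an absolute constant.*

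**Proposition 4** ([1, Lemma 1]). *If $f$ is convex with $L'$-Lipschitz gradient, $\mathsf T$ is nonexpansive, and $\tau'>0$, then $\mathsf H=\nabla f+\tau'(\mathsf I-\mathsf T)$ is $1/(L'+2\tau')$-cocoercive:*

$$\langle\mathsf H(x)-\mathsf H(x'),x-x'\rangle\ge\frac{\|\mathsf H(x)-\mathsf H(x')\|^2}{L'+2\tau'} .$$
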